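# WHEN ARE ALL TASKS RELATED? A CONVERSE TO KOLMOGOROV'S THEOREM FOR META LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Any two atomless tasks are isomorphic as measure spaces. Guan & Lu (2022) used this fact to treat all tasks in a meta learning environment as copies of one task, assuming that the loss class is closed under the isomorphisms. We determine which VC classes admit such a treatment. The limiting law of the uniform generalization gap is the same for all tasks with a positive density if and only if the class, together with its complements, consists of the functions of one real feature with at most $k$ sign changes. This is a converse to Kolmogorov's theorem of 1933: the statistics of Kolmogorov and Kuiper and their multi-interval versions are the only distribution-free two-sided statistics indexed by a fixed VC class. Every other class fails by an amount bounded below in terms of its VC dimension. For real-valued losses, we show that closure forces the rate $m^{-1/p}$ on $p$-dimensional data, and that this rate is attainable for $p\ge3$. Under the closure assumption, both obstructions already arise in arbitrarily small nonparametric environments.

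## 1 INTRODUCTION

In the model of Baxter (2000), a meta learner receives $m$ examples from each of $n$ tasks drawn from an environment. Its generalization bound has one term for sampling the examples and another for sampling the tasks. The second term does not improve with $m$, so it is natural to ask when different tasks can be treated as statistically identical.

Guan & Lu (2022), extending Ben-David & Schuller (2003), gave a sufficient condition with two parts. The tasks should be images of one another under a family $\Pi$ of measure isomorphisms, and the loss class should be closed under $\Pi$. They showed that the first part always holds for atomless tasks on a complete separable metric space. The reach of their theory thus depends on the second part, which they left as an assumption. There is great freedom in choosing the isomorphisms, so one could hope that a good choice makes closure inexpensive.

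One case in which this works is classical. Quantile transformations relate all continuous distributions with full support on the line, and they preserve the class of thresholds. This is why the Kolmogorov–Smirnov statistic has a universal law. We prove that this mechanism is the only one. The proof needs no transformations: it recovers the line from the law of the generalization gap alone.

The contributions are the following.

**(1)** We classify the VC classes whose generalization gap has a task-independent law (Theorem 1). Exact and asymptotic task independence are equivalent. For classes that separate points, both are equivalent to relatedness with closure. The condition of Guan and Lu is therefore necessary as well as sufficient.

**(2)** We prove that the classification is stable. Among classes of VC dimension at most $d$, a class that is sufficiently close to being distribution-free is exactly distribution-free (Theorem 2).

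**(3)** We extend the classification of closed classes to small environments (Theorem 3), and determine the cost of closure for real-valued losses (Theorem 4). In particular, no choice of isomorphisms makes a nondegenerate spectrally-normalized network class closed in such an environment.

## 2 RELATED WORK

**Meta Learning Theory**. Following Baxter (2000), bounds for shared representations were developed by Maurer et al. (2016), among others. Aliakbarpour et al. (2024) and Alon et al. (2024) study how few examples per task can suffice. These works bound sample sizes for a given family. We ask which classes make the tasks interchangeable.

**Task Relatedness**. Ben-David & Schuller (2003) relate tasks by transformations of the inputs. Guan & Lu (2022) allow transformations of labelled examples, defined up to null sets. Both assume closure. Mémoli et al. (2024) compare learning problems through couplings and prove stability results.

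**Distribution-Free Statistics**. Kolmogorov (1933) and Kuiper (1960) treated half-lines and arcs. Simpson (1951) showed that the bivariate analogue is not distribution-free. Birnbaum & Rubin (1954) studied the structure of distribution-free statistics when the line is given in advance. Multivariate constructions such as those of Rosenblatt (1952) and Khmaladze (1993) use a transformation that depends on the distribution. To our knowledge, the fixed classes with a distribution-free supremum have not been classified before.

**Ordered Structures**. Linear and circular orders are known to arise when all finite substructures of a given size are isomorphic (Cameron, 1976; Fraïssé, 2000). Theorem 3 is a measure-theoretic relative of those results. Theorem 1 assumes only that one real random variable has a fixed law. We borrow the use of Ramsey's theorem, and the link between VC dimension and sign changes, from model theory (Simon, 2015).

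## 3 PRELIMINARY

Throughout, $Z$ is a complete separable metric space, a task is a Borel probability measure on $Z$, and $\mu$ is an atomless task. We write $\mathcal P_\mu$ for the tasks with a strictly positive density with respect to $\mu$. All proofs are in Appendix B.

### 3.1 THE GENERALIZATION GAP

A *sign class* is a nonempty set $\mathcal F=-\mathcal F$ of Borel functions $Z\to\{\pm1\}$. A $\{0,1\}$-valued loss class $\mathcal H_l$ gives the sign class $\{\pm(1-2h_l):h_l\in\mathcal H_l\}$.

**Definition 1** *For a uniformly bounded class $\mathcal F$ and an i.i.d. sample $z_1,\dots,z_m$ from $P$, the **gap** is*
$$\Delta_m(P)=\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m f(z_i)-Pf\Big|.$$
*The **trace** $\mathrm{Tr}_m$ is the closure of $\{(f(z_1),\dots,f(z_m)):f\in\mathcal F\}$.*

For the sign class of $\mathcal H_l$, the gap is twice the largest difference between training and test error.

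We work modulo null sets, so $f$ ranges over a countable $L^1(P)$-dense subclass. Since $L^1$ convergence implies almost sure convergence along a subsequence, the gap and the trace depend almost surely only on the $L^1(P)$ closure of $\mathcal F$. One countable subclass serves all $P\ll\mu$.

For a VC sign class, $\sqrt m\,\Delta_m(P)$ converges in law to $\sup_f|G_P(f)|$. Here $G_P$ is the centered Gaussian process with covariance $P(ff')-Pf\,Pf'$. We denote the limit law by $\Lambda(\mathcal F,P)$. We compare laws in the bounded Lipschitz metric $\beta$, whose test functions are 1-Lipschitz and bounded by 1.

### 3.2 ALMOST Π-RELATED TASKS

**Definition 2** *(after Guan & Lu, 2022) Let $\Pi$ be a group of Borel bijections of $Z$. It **relates** a set of tasks if each of them is the image of each other under some $\pi\in\Pi$. A class $\mathcal F$ is **closed** under $\Pi$ if $f\circ\pi\in\mathcal F$ for all $f\in\mathcal F$ and $\pi\in\Pi$.*

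We use only that $\pi$ is an isomorphism modulo null sets and that $f\mapsto f\circ\pi$ maps $\mathcal F$ onto itself modulo null sets. This covers the setting of Guan and Lu, whose argument uses closure under both $\pi$ and $\pi^{-1}$.

**Lemma 1** *If $\Pi$ relates $P$ and $P'$ and $\mathcal F$ is closed under $\Pi$, then $\mathrm{Tr}_m$ has the same law under $P$ and $P'$ for every $m$.*

**Lemma 2** *Let $\mathcal F$ be a countable VC sign class. Two tasks with the same trace laws have the same gap laws. Moreover, for every $\epsilon>0$ there is an $s$ such that, for all tasks $P,P'$,*
$$\beta\big(\Lambda(\mathcal F,P),\Lambda(\mathcal F,P')\big)\le\epsilon+2\,\mathrm{TV}\big(\mathrm{Law}_P\mathrm{Tr}_s,\ \mathrm{Law}_{P'}\mathrm{Tr}_s\big).$$

### 3.3 ONE-DIMENSIONAL CLASSES

Let $\mathcal S_k$ be the class of functions $[0,1]\to\{\pm1\}$ with at most $k$ sign changes. It is compact in $L^1$. Let $\Lambda_k$ be its limit law under Lebesgue measure. Up to a factor 2, $\Lambda_1$ is Kolmogorov's law and $\Lambda_2$ is Kuiper's.

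**Definition 3** *A sign class is **one-dimensional of order $k$** for $\mu$ if its $L^1(\mu)$ closure is $\{g\circ\varphi:g\in\mathcal S_k\}$ for some Borel map $\varphi:Z\to[0,1]$ that is uniformly distributed under $\mu$.*

## 4 THEORETICAL RESULTS

Section 4.1 states the classification. Section 4.2 treats small environments and Section 4.3 treats real-valued losses. Section 4.4 presents the two propositions behind the classification.

### 4.1 A CONVERSE TO KOLMOGOROV'S THEOREM

**Theorem 1** *For a sign class $\mathcal F$ of finite VC dimension, the following are equivalent.*

*(i) The limit law $\Lambda(\mathcal F,P)$ is the same for all $P\in\mathcal P_\mu$.*

*(ii) For every $m$, the law of $\Delta_m(P)$ is the same for all $P\in\mathcal P_\mu$.*

*(iii) $\mathcal F$ is one-dimensional for $\mu$.*

*If a countable subclass of $\mathcal F$ separates the points of a set of full measure, these are also equivalent to:*

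*(iv) Some group $\Pi$ relates $\mathcal P_\mu$, and some class with the same $L^1(\mu)$ closure as $\mathcal F$ is closed under $\Pi$.*

No geometric or smoothness assumption is made on $\mathcal F$. Condition (i) can be weakened further.

**Theorem 2** *For every $d$ there is a $\delta_d>0$, independent of $Z$ and $\mu$, with the following property. Every sign class of VC dimension at most $d$ that satisfies*
$$\sup_{P,P'\in\mathcal P_\mu}\beta\big(\Lambda(\mathcal F,P),\Lambda(\mathcal F,P')\big)<\delta_d$$
*is one-dimensional for $\mu$.*

In meta learning, the uniform deviation over one hypothesis per task is controlled by the average gap $\bar\Delta_{m,n}=\frac1n\sum_{j\le n}\Delta_m(P_j)$.

**Corollary 1** *Fix $n$ and a VC sign class $\mathcal F$. The law of $\bar\Delta_{m,n}$ is the same in all environments on $\mathcal P_\mu$, for every $m$, if and only if $\mathcal F$ is one-dimensional. In that case, in every such environment, with probability at least $1-\delta$,*
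$$|\bar\Delta_{m,n}-c_{k,m}|\le\sqrt{\frac{2\ln(2/\delta)}{mn}},$$
*where $c_{k,m}$ is the expected gap of $\mathcal S_k$ under Lebesgue measure.*

Thus all $mn$ examples contribute to the concentration of the gap around a universal constant. For $k\ge1$, this constant has order $m^{-1/2}$ and does not decrease with $n$.

### 4.2 SMALL ENVIRONMENTS

An environment need not contain all of $\mathcal P_\mu$. Under closure, much less is enough to force the same conclusion.

**Definition 4** *A set of tasks $P\ll\mu$ is **rich** if it is convex and its densities span a dense subspace of $L^1(\mu)$.*

For any $\epsilon>0$, the tasks with density between $1-\epsilon$ and $1+\epsilon$ form a rich set. So do the finite mixtures of $N(\theta,I)$ with $\|\theta\|<\epsilon$, for $\mu=N(0,I)$.

**Lemma 3** *Suppose that a uniformly bounded class has the same trace laws under all tasks in a rich set. Then, for each $m$, $\mu^m$-almost all samples have the same trace up to a permutation of coordinates. Consequently, all $P\ll\mu$ have the same trace laws.*

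**Theorem 3** *If a VC sign class has the same trace laws on a rich set, it is one-dimensional. In particular, this holds if the class is closed under a group that relates a rich set.*

**Corollary 2** *Let $\mathcal H$ be a VC class of classifiers $X\to\{\pm1\}$ whose zero-one loss class is closed under $\Pi$. Suppose $\Pi$ relates a set of tasks on $X\times\{\pm1\}$ whose input marginals include a rich set for an atomless measure on $X$. Then there are $h_0\in\mathcal H$, $k$ and $\varphi:X\to[0,1]$ such that each $h\in\mathcal H$ equals $h_0\cdot(g\circ\varphi)$ almost everywhere for some $g\in\mathcal S_k$.*

Corollary 2 places no restriction on the label distributions or on how $\Pi$ mixes inputs with labels.

### 4.3 THE COST OF CLOSURE FOR NEURAL NETWORKS

For a real-valued loss class, write $\mathfrak R_m(P)=\mathbb E\sup_{h_l}\frac1m\sum_i\sigma_ih_l(z_i)$ for the Rademacher complexity.

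**Theorem 4** *(a) Let $\mathcal H_l$ be a class of $[0,1]$-valued functions closed under a group that relates a rich set. Suppose it contains $p$ functions whose joint law under $\mu$ is not singular with respect to Lebesgue measure on $\mathbb R^p$. Then there is a $c>0$ such that $\mathfrak R_m(P)\ge c\,m^{-1/p}$ for all $m$ and all $P\ll\mu$.*

*(b) Let $\mu$ be uniform on $[0,1]^p$, with $p\ge3$. There are a group relating $\mathcal P_\mu$ and a class closed under it that contains, up to null sets, all 1-Lipschitz functions into $[0,1]$ and satisfies $\mathfrak R_m(P)\le C_p\,m^{-1/p}$.*

Networks with fixed spectral and $(2,1)$-norm bounds, bounded inputs and a Lipschitz loss have $\mathfrak R_m=O(m^{-1/2}\log m)$ (Bartlett et al., 2017). Suppose three of their loss functions have a joint density. Then, by (a), the class is not closed under any group relating a rich set, and every closed enlargement loses this rate.

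### 4.4 WHY MUST THE CLASS BE ONE-DIMENSIONAL?

Consider finitely many disjoint intervals, called *blocks*. The *word* of a $\pm1$-valued step function on a block is its alternating sequence of signs. A *cell* is the set of all step functions with a prescribed word on each block.

**Definition 5** *A **model** $\mathcal M$ is a nonempty finite union of cells that is closed under negation and under shrinking runs to length zero. For positive block lengths $\mathbf w$ with sum 1, let $\Lambda(\mathcal M,\mathbf w)$ be its limit law under Lebesgue measure. The model is **free** if this law does not depend on $\mathbf w$. It is **standard of order $k$** if its blocks can be oriented and concatenated so that $\mathcal M=\mathcal S_k$.*

Restricting to some of the blocks gives a *submodel*. Call $V\subseteq\{\pm1\}^r$ *typical* if $\mu^r(\mathrm{Tr}_r=V)>0$.

**Proposition 1** *Let $\mathcal F$ be a sign class of VC dimension at most $d$, and let $V\subseteq\{\pm1\}^r$ be typical. There is a model on $r$ blocks, with words of length at most $d$, whose blockwise constant members are exactly $V$. All limit laws of this model and of its submodels lie in the closure of $\{\Lambda(\mathcal F,P):P\in\mathcal P_\mu\}$.*

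**Proposition 2** *If a model has words of length at most $d$ and all its submodels with at most $d+2$ blocks are free, then it is standard.*

The difficulty in Proposition 2 is cancellation. Extra cells increase the supremum and missing cells decrease it. To separate these effects, we make one block very long and condition the supremum to be small. The Brownian path on that block then fills a strip, and the other blocks must satisfy an exact identity with a nonnegative integrand. This identity determines their order and excludes extra cells. Missing cells can then be excluded by monotonicity.

## 5 CONCLUSIONS

A VC class has the same generalization gap law on all tasks exactly when it is one-dimensional. For real-valued losses, making all tasks related by enlarging the class costs the full curse of dimensionality. Relatedness by transformations can still be useful in environments that are not rich, such as the rotations of a fixed task, and our results do not classify those. We also leave open whether constancy of the expected gap alone forces one-dimensionality, and how $\delta_d$ depends on $d$.

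## REFERENCES

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

Y. Alon, S. Hanneke, S. Moran, U. Shalit. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.

P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

J. Baxter. A model of inductive bias learning. *JAIR*, 2000.

S. Ben-David, R. Schuller. Exploiting task relatedness for multiple task learning. *COLT*, 2003.

Z. Birnbaum, H. Rubin. On distribution-free statistics. *Ann. Math. Statist.*, 1954.

V. Bogachev. *Gaussian Measures*. AMS, 1998.

P. Cameron. Transitivity of permutation groups on unordered sets. *Math. Z.*, 1976.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.

W. Feller. The asymptotic distribution of the range of sums of independent random variables. *Ann. Math. Statist.*, 1951.

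R. Fraïssé. *Theory of Relations*. North-Holland, 2000.

E. Giné, J. Zinn. Gaussian characterization of uniform Donsker classes of functions. *Ann. Probab.*, 1991.

R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*. Wiley, 1990.

J. Guan, Z. Lu. Task relatedness-based generalization bounds for meta learning. *ICLR*, 2022.

P. Halmos. The theory of unbiased estimation. *Ann. Math. Statist.*, 1946.

E. Khmaladze. Goodness of fit problem and scanning innovation martingales. *Ann. Statist.*, 1993.

A. Kolmogorov. Sulla determinazione empirica di una legge di distribuzione. *Giorn. Ist. Ital. Attuari*, 1933.

N. Kuiper. Tests concerning random points on a circle. *Indag. Math.*, 1960.

A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.

F. Mémoli, B. Vose, R. Williamson. Geometry and stability of supervised learning problems. arXiv:2403.01660, 2024.

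S. Milne. Peano curves and smoothness of functions. *Adv. Math.*, 1980.

M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.*, 1952.

P. Simon. *A Guide to NIP Theories*. Cambridge, 2015.

P. Simpson. Note on the estimation of a bivariate distribution function. *Ann. Math. Statist.*, 1951.

A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

# APPENDIX

## A STANDARD TOOLS

**(T1) Uniform limit theorems.** For a countable VC sign class, $\sup_P\mathbb E\Delta_m(P)\to0$. The law of $\sqrt m\Delta_m(P)$ converges to $\Lambda(\mathcal F,P)$ in $\beta$, uniformly over all tasks (Giné & Zinn, 1991; van der Vaart & Wellner, 1996, Section 2.8).

**(T2) Product Ramsey theorem.** Fix $s_1,\dots,s_r$, $N$ and a number of colors. Color the ways of choosing $s_i$ elements from the $i$th of $r$ sufficiently large sets. Then there are subsets of size $N$ on which the coloring is constant (Graham et al., 1990).

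**(T3) Brownian motion in a strip.** As $T\to\infty$, the probability that the range on $[0,T]$ is at most $s$ is $\exp(-\pi^2T/(2s^2)+o(T))$ (Feller, 1951). Brownian motion killed outside $(-\frac12,\frac12)$ has transition density
$$q_\tau(x,u)=2\sum_{j\ge1}e^{-j^2\pi^2\tau/2}\sin\big(j\pi(x+\tfrac12)\big)\sin\big(j\pi(u+\tfrac12)\big),$$
which we extend by zero. Since $|\sin j\theta|\le j|\sin\theta|$, this equals $2e^{-\pi^2\tau/2}\cos(\pi x)\cos(\pi u)(1+o(1))$ uniformly in the strip as $\tau\to\infty$.

**(T4) Gaussian measures** (Bogachev, 1998). Wiener measure is log-concave, has full support, and is quasi-invariant under Cameron–Martin shifts. A continuous seminorm therefore has no atom at a positive value. If it is a supremum of linear functionals of variance at most $v$, its tail at $t$ is at most $\exp(-(1-o(1))t^2/(2v))$ as $t\to\infty$. By Schilder's theorem, $\sqrt w$ times Brownian motion lies in any fixed uniform neighborhood of a Cameron–Martin path $h$ with probability at least $\exp(-(\frac12\int\dot h^2+o(1))/w)$ as $w\to0$.

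## B DETAILED PROOFS

### B.1 PROOFS OF THE LEMMAS ON TRACES

***Proof of Lemma 1.*** Let $\pi$ send $P$ to $P'$, and let $\mathcal F_0$ be countable and $L^1(P')$-dense in $\mathcal F$. Then $\mathcal F_0\circ\pi$ is $L^1(P)$-dense in $\mathcal F\circ\pi=\mathcal F$. Its trace on $(z_i)$ is the trace of $\mathcal F_0$ on $(\pi z_i)$. ∎

***Proof of Lemma 2.*** In $\Delta_m$, replace $Pf$ by the average of $f$ over $m'$ further points. The resulting statistic is a function of $\mathrm{Tr}_{m+m'}$, and it differs from $\Delta_m$ by at most the gap of the new points. Letting $m'\to\infty$ proves the first claim. For the second, use (T1) to choose first $m$ and then $m'$ so that $\sqrt m$ times this statistic has law within $\epsilon/2$ of $\Lambda(\mathcal F,P)$ for every $P$. Take $s=m+m'$. ∎

In particular, $\Lambda(\mathcal F,P)$ is continuous in $P$ for total variation. Letting block lengths tend to zero shows that the laws of a submodel are limits of laws of the model.

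***Proof of Lemma 3.*** We use the polarization argument of Halmos (1946). Let $\mathcal U$ be a permutation-invariant Borel family of compact subsets of $\mathbb R^m$, and let $c$ be the common probability of $\mathrm{Tr}_m\in\mathcal U$. The function $u=\mathbf 1\{\mathrm{Tr}_m\in\mathcal U\}-c$ is symmetric. Hence
$$(p_1,\dots,p_m)\mapsto\int u(z)\prod_ip_i(z_i)\,d\mu^m$$
is a bounded symmetric multilinear form on $L^1(\mu)$.

If the $p_i$ are densities in the rich set, the form vanishes at $(p,\dots,p)$ whenever $p=\sum t_ip_i$ with $t_i\ge0$. Taking the coefficient of $t_1\cdots t_m$ shows that it vanishes at $(p_1,\dots,p_m)$. By density it vanishes identically, so $u=0$ almost everywhere.

Countably many families $\mathcal U$ separate the permutation orbits, so the orbit of the trace is almost surely constant. By exchangeability, the trace is uniform on this orbit under every $P\ll\mu$. ∎

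### B.2 PROOF OF PROPOSITION 1

We may take $\mathcal F$ countable.

**Step 1: homogeneous arrays.** Consider sets $U$ of sign vectors whose coordinates form $r$ ordered groups of size $N$. Call $U$ an *$N$-array* if the following hold.

- (a) $U$ is typical.
- (b) Projecting on one coordinate from each group always gives $V$. Each $v\in V$, extended to be constant on the groups, belongs to $U$.
- (c) The projection of $U$ on a set of coordinates, kept in order, depends only on how many are chosen from each group.

By countability, there are $f_v\in\mathcal F$, $v\in V$, such that the event
$$\{\mathrm{Tr}_r=V,\ \text{and } f_v(z_i)=v_i\text{ for all }v,i\}$$
has probability $\alpha>0$. Draw $r$ groups of $N$ independent points. By $r$ applications of Jensen's inequality, all $N^r$ transversals lie in this event with probability at least $\alpha^{N^r}$. This is the argument of Erdős (1964). Hence some $U$ satisfies (a) and (b).

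Both properties survive passing to smaller groups. Starting with much larger groups and applying (T2) for each vector of sizes, we obtain $N$-arrays for every $N$. By König's lemma, we can choose $N$-arrays $U_N$ such that $U_N$ is the projection of $U_{N+1}$.

**Step 2: the model.** Each $U_N$ has VC dimension at most $d$. Its vectors have at most $2d+1$ runs in each group. Indeed, a vector with $2d+2$ runs contains every sign pattern of length $d+1$ as a subsequence, and (c) would give a shattered set of size $d+1$.

View the vectors as step functions, dividing each block into $N$ equal parts. Let $\mathcal M$ be the set of $L^1$ limit points of sequences $v_N\in U_N$. If $f\in\mathcal M$, then for each $j$, the words of $f$ with every letter repeated $j$ times form a subsequence of some $v_N$. By (c) and consistency, $U_N$ therefore contains the $N$-point discretization of every function in the closure of the cell of $f$.

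Thus $\mathcal M$ is a model, and $U_N\to\mathcal M$ in Hausdorff distance. A word of length $d+1$ and its negation would shatter $d+1$ coordinates, so all words have length at most $d$. By (b), the blockwise constant members of $\mathcal M$ are exactly $V$.

**Step 3: the laws.** Fix $\mathbf w$. Choose points with trace $U_N$, and let $P_N^*$ put mass $w_i/N$ on each point of group $i$. Integration against a Brownian bridge is uniformly continuous on step functions with a bounded number of runs. Hence $\Lambda(\mathcal F,P_N^*)\to\Lambda(\mathcal M,\mathbf w)$.

Fix $\epsilon$, and take $s$ from Lemma 2. The event that the trace is $U_N$ has positive measure, so it has relative measure at least $1-\epsilon$ in some measurable rectangle $\prod_aE_a$. Replace the $a$th atom of $P_N^*$ by $\mu(\cdot\mid E_a)$, with the same mass, and call the result $P_N$.

Couple $s$ draws from the two tasks by using the same indices $a$. The indices are distinct with probability at least $1-s^2/N$. Given distinct indices, the traces agree with probability at least $1-\epsilon$. Lemma 2 gives
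$$\beta\big(\Lambda(\mathcal F,P_N),\Lambda(\mathcal F,P_N^*)\big)\le3\epsilon+2s^2/N.$$
Finally, $P_N\ll\mu$ is a total variation limit of tasks in $\mathcal P_\mu$. Let $N\to\infty$ and then $\epsilon\to0$. The claim for submodels follows from the remark after Lemma 2's proof. ∎

### B.3 AN IDENTITY FOR FREE MODELS

Let $\mathcal M$ be a model with at least two blocks. Suppose that its restriction to one block, called the *long block*, is $\mathcal S_k$ with $k\ge1$. We now allow arbitrary positive lengths. Let $I$ be the union of the other blocks and $w$ its length. Let $\xi$ be white noise on $I$, and put $\xi(A)=\xi(\mathbf 1_A)$ and $\gamma=\xi(I)$.

For $0\le a\le k$, consider the members of $\mathcal M$ that start with $+$ on the long block and change sign $a$ times there. Let $\mathcal G_a$ be the set of their restrictions to $I$. Shrinking the first or last run shows that $\pm\mathcal G_a\subseteq\mathcal G_{a-1}$.

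Represent the noise on the long block by the increments of a path $W$ from $x$ to $x'$. The total noise is zero when $x-x'=\gamma$. Take a member with sign changes $t_1,\dots,t_a$ on the long block and restriction $f\in\mathcal G_a$. Its integral against the noise is $\Sigma_a(W;t)+\lambda_a(f)$, where
$$\Sigma_a(W;t)=2\sum_{j=1}^a(-1)^{j-1}W(t_j),\qquad\lambda_a(f)=\xi(f)-x+(-1)^ax'.$$

We may add a constant to $W$, and we use the following conventions.

- **Odd $k$.** Fix a blockwise constant $f_0\in\mathcal G_k$. Put $L=\{f_0=1\}$, $R=\{f_0=-1\}$, $x=\xi(L)$ and $x'=-\xi(R)$. Write $\mathbf E$ for expectation over $\xi$.
- **Even $k$.** Put $f_0=1$ and $x=x'+\gamma$. Write $\mathbf E$ for $2\int_{\mathbb R}dx'\,\mathbb E_\xi$.

In both cases $\lambda_k(f)=\xi(f-f_0)$. Define
$$\mathcal E=\{|\lambda_a(f)|\le k-a\ \text{ for all }a<k,\ f\in\mathcal G_a\}.$$
If $f_0\in\mathcal G_k$, the constraints for $\pm f_0\in\mathcal G_{k-1}$ give $|x|,|x'|\le\frac12$ on $\mathcal E$.

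**Lemma 4** *If $\mathcal M$ is free, then $\mathcal G_k=\{f_0\}$ and, for all lengths of the blocks in $I$,*
$$\mathbf E\big[\cos(\pi x)\cos(\pi x')\mathbf 1_{\mathcal E}\big]=e^{-\pi^2w/2}.\tag{1}$$

***Proof.*** **Step 1: standard models satisfy (1).** For odd $k$, concatenate $L$, the long block and $R$, in this order. For even $k$, put the long block first and close the concatenation into a circle. When $k$ is even, having at most $k$ sign changes on the line is the same as having at most $k$ on the circle.

Extend $W$ over $I$ using $\xi$. For odd $k$ it vanishes at the two outer ends, and for even $k$ it runs from $x'$ to $x$. For any sign function $f$ on $I$, summation by parts gives
$$\lambda_a(f)=2\sum_{j=1}^b\pm W(s_j).\tag{2}$$
Here $s_1,\dots,s_b$ are the sign changes of the concatenated function outside the interior of the long block.

In a standard model the restriction is $a+b\le k$. Therefore $\mathcal E$ is the event
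$$\mathcal E_0=\{|W|\le\tfrac12\text{ on }I\}.$$
Since $\cos(\pi\cdot)$ is an eigenfunction of the killed semigroup in (T3), equation (1) holds with $\mathcal E_0$.

**Step 2: a long constrained path fills a strip.** Let $B_\lambda$ be the set of paths on $[0,T]$ with $|\Sigma_k(W;t)+\lambda|\le k$ for all $t_1\le\dots\le t_k$. Define a measure $\mathsf P_T$ on paths as follows.

- For odd $k$, it is Wiener measure with Lebesgue-distributed starting point.
- For even $k$, it is the law of Brownian motion minus the midpoint of its range. In this case $B_\lambda$ is invariant under adding constants.

Put $\kappa_T=\mathsf P_T(B_0)$. This is finite, because for odd $k$ membership in $B_0$ implies $|W|\le k/2$. Paths in $[-\frac12,\frac12]$ belong to $B_0$, so
$$\kappa_T\ge e^{-\pi^2T/2-o(T)}.\tag{3}$$

Divide $[0,T]$ into $k+1$ equal parts. Call a path *$\eta$-regular* if on each part its maximum is within $\eta$ of $\frac12$ and its minimum is within $\eta$ of $-\frac12$. We claim that, for each $\eta>0$,
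$$\mathsf P_T(B_0\cap\{\text{not }\eta\text{-regular}\})=o(\kappa_T).\tag{4}$$

Let $\rho_i$ and $c_i$ be the length and midpoint of the range on part $i$. Place the $t_j$ at alternating extrema in parts $i_1<\dots<i_k$. On $B_\lambda$ this gives
$$\sum_j\rho_{i_j}+\Big|2\sum_j(-1)^{j-1}c_{i_j}+\lambda\Big|\le k.\tag{5}$$
Averaging over the omitted part yields $\sum_i\rho_i\le k+1$. On this simplex, $\sum_i\rho_i^{-2}$ has its unique minimum at $(1,\dots,1)$.

The complement in the simplex of any neighborhood of that point is covered by finitely many boxes $\prod_i[0,s_i]$ with $\sum_is_i^{-2}>k+1$. The ranges are independent, so by (T3) and (3) the corresponding paths have mass $o(\kappa_T)$.

When all $\rho_i$ are close to 1, the absolute value in (5) is close to zero. Comparing the choices that omit $i$ and $i+1$ shows that $c_i$ is close to $c_{i+1}$. On $B_0$ their common value is close to zero, by (5) for odd $k$ and by the normalization for even $k$. This proves (4).

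For even $k$, the same argument forces $\lambda$ to be close to zero. Hence $\mathsf P_T(B_\lambda)=o(\kappa_T)$ for fixed $\lambda\ne0$. Also $\mathsf P_T(B_\lambda)\le\kappa_T$ by log-concavity, since $B_{-\lambda}=-B_\lambda$ and $\frac12(B_\lambda+B_{-\lambda})\subseteq B_0$.

**Step 3: the two ends.** Fix $\tau>0$. Give the long block length $T+2\tau$, with a middle piece of length $T$ and two end pieces of length $\tau$. Suppose the middle piece is $\eta$-regular and in $B_0$. Consider the condition that $|\Sigma_k|\le k$ on the whole long block.

- It holds if $|W|\le\frac12-k\eta$ on the end pieces. A sum that uses an end point is then at most $(k-1)(1+2\eta)+1-2k\eta\le k$ in absolute value.
- It implies $|W|\le\frac12+k\eta$ on the end pieces. To see this, put $t_1$ or $t_k$ in an end piece and the other times at alternating extrema of the middle.

In either situation, for $a\le k$, the maximum and minimum of $\Sigma_a$ are within $O_k(\eta)$ of $a$ and $-a$.

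By (3), the ratio $\kappa_{T+2\tau}/\kappa_T$ does not tend to zero. Choose $T\to\infty$ along a sequence on which it is bounded below. By (4), we may also assume that the law of the endpoints under $\mathsf P_T(\cdot\cap B_0)/\kappa_T$ converges to a law $\nu$ on $[-\frac12,\frac12]^2$. These choices do not depend on the model. Put
$$K(x,x')=\int q_\tau(x,u)\,q_\tau(u',x')\,d\nu(u,u').$$
The second bullet and (4) give $\limsup\kappa_{T+2\tau}/\kappa_T\le\iint K$ along this sequence. Thus $\nu$ charges the open square, and $K>0$ there. By (T3), for some $c_\tau>0$,
$$K(x,x')=c_\tau\cos(\pi x)\cos(\pi x')(1+o(1))\tag{6}$$
uniformly on the square as $\tau\to\infty$.

**Step 4: comparison.** Let $\Psi_T$ be the density of the total noise at zero, multiplied by the conditional probability that every member of $\mathcal M$ has noise integral at most $k$ in absolute value. A free model has limit law $\Lambda_k$. By Brownian scaling, $\Psi_T$ is therefore the same for $\mathcal M$ as for the standard model of Step 1.

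First suppose that $k$ is even and $\mathcal G_k$ contains some $f\ne1$. Then $\lambda=\xi(f-1)$ is almost surely nonzero, and the constraints put the middle piece in $B_\lambda$. The increments of the end pieces have bounded density. Step 2 and dominated convergence give $\Psi_T\le C_\tau\mathbb E\,\mathsf P_T(B_\lambda)=o(\kappa_T)$.

In all other cases $f_0\in\mathcal G_k$, so the constraints put the middle piece in $B_0$. Write $u,u'$ for its endpoints and $p_\tau$ for the heat kernel. Up to the factor 2 in the even convention,
$$\Psi_T=\mathbf E\int_{B_0}p_\tau(x,u)\,p_\tau(u',x')\,\Pr(\text{all constraints hold})\,d\mathsf P_T,$$
where the probability is over the two end pieces, which are Brownian bridges.

Irregular middle pieces contribute $o(\kappa_T)$. On regular ones, apply the two bullets of Step 3, let $T\to\infty$, and then let $\eta\to0$. The heat kernels provide domination. The constraints become $|\lambda_a(f)|\le k-a$ for all $a\le k$, and the end pieces contribute the killed kernels. For $a<k$, the event $\sup_f|\lambda_a(f)|=k-a$ is null by (T4). For even $k$, this uses that Lebesgue measure in $x'$ is equivalent to a Gaussian measure.

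If $\mathcal G_k\ne\{f_0\}$, the constraint for $a=k$ fails almost surely, and again $\Psi_T/\kappa_T\to0$. If $\mathcal G_k=\{f_0\}$, the limit is $\mathbf E[K\mathbf 1_{\mathcal E}]$.

For the standard model the limit is $\mathbf E[K\mathbf 1_{\mathcal E_0}]>0$. Hence $\mathcal G_k=\{f_0\}$ and $\mathbf E[K\mathbf 1_{\mathcal E}]=\mathbf E[K\mathbf 1_{\mathcal E_0}]$. Divide by $c_\tau$, let $\tau\to\infty$, and use (6) and Step 1. ∎

### B.4 PROOF OF PROPOSITION 2

**Lemma 5** *Let $k\ge1$. A closed sign class $\mathcal M\subsetneq\mathcal S_k$ has a limit law different from $\Lambda_k$. In particular, the laws $\Lambda_0,\Lambda_1,\dots$ are distinct.*

***Proof.*** Choose a nonconstant $f\in\mathcal S_k\setminus\mathcal M$ and put $h=f-\int f$. Among sign functions, $f$ is the unique maximizer of $g\mapsto\int gh$. By compactness, the maximum over $\mathcal M$ is strictly smaller. After adding a large multiple of $h$ to the white noise, the Gaussian suprema over $\mathcal S_k$ and $\mathcal M$ therefore differ with positive probability. By quasi-invariance, they also do so without the shift. One supremum dominates the other, so their laws differ. ∎

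We keep the notation of B.3 and put
$$\mathcal A=\{\{f=-1\}:f\in\mathcal G_{k-1}\}.$$
The constraints with $a=k-1$ say that, for every $A\in\mathcal A$,
$$|\xi(A)|\le\tfrac12\quad(k\text{ odd}),\qquad|x'+\xi(A)|\le\tfrac12\quad(k\text{ even}).\tag{7}$$

The *sides* are $L$ and $R$ for odd $k$. For even $k$, the only side is $I$. In a free model, $\mathcal A$ contains $L,R$ in the odd case and $\emptyset,I$ in the even case. A *chain* on a union of blocks is the family of initial segments for some orientation and ordering of those blocks.

**Lemma 6** *Suppose $\mathcal M$ is free and $\mathcal A$ contains a chain on each side. Then $\mathcal M$ is standard for the corresponding concatenation, and $\mathcal A$ consists exactly of these chains.*

***Proof.*** Concatenate as in Step 1 of Lemma 4. For odd $k$, start each chain at the outer end of its side. For even $k$, start the chain at the end of the long block. By (7), $\mathcal E\subseteq\mathcal E_0$. Both events satisfy (1), and the integrand is almost everywhere positive on $\mathcal E_0$. Hence $\mathcal E_0\setminus\mathcal E$ is null.

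Suppose a member of $\mathcal M$ has $a+b>k$ sign changes. By (2), a nonempty open set of paths inside the strip has $|\lambda_a(f)|>k-a$. This set has positive measure, a contradiction. Thus $\mathcal M\subseteq\mathcal S_k$, and Lemma 5 gives equality. The description of $\mathcal A$ follows. ∎

**Lemma 7** *If $\mathcal M$ is free and $I$ has one or two blocks, then $\mathcal A$ contains a chain on each side.*

***Proof.*** We give the blocks of $I$ equal lengths and first derive a consequence of (1) as $w\to0$.

*Even $k$.* We have
$$2\int_{-1/2}^{1/2}\cos(\pi x')\,\mathbb E\cos(\pi(x'+\gamma))\,dx'=e^{-\pi^2w/2}.$$
By (1), the contribution of $\mathcal E^c$ to this integral is zero. Outside an event of probability $O(e^{-c/w})$, all the noise integrals involved are smaller than $\frac14$ in absolute value. Then (7) implies the constraints with $a\le k-2$, and its upper and lower violations are disjoint.

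These two violations contribute equally. With $M=\sup_{A\in\mathcal A}\xi(A)$ and $y=\frac12-x'$, we obtain
$$\mathbb E\int_0^M\sin(\pi y)\sin(\pi(y-\gamma))\,dy=O(e^{-c/w}).$$
Dividing by $w^{3/2}$ and using Brownian scaling gives
$$D(\mathcal A):=\mathbb E\int_0^My(y-\gamma)\,dy=0.\tag{8}$$

*Odd $k$.* Put $C=\cos(\pi\xi(L))\cos(\pi\xi(R))$. Since $\mathbb EC=e^{-\pi^2w/2}$, equation (1) becomes
$$\mathbb E[C\mathbf 1_{\mathcal E^c}]=0.\tag{9}$$
Call a quantity *negligible* if its absolute value is at most $\exp(-(1-o(1))/(4w))$. By (T4), violations with $a\le k-2$ have negligible probability, since the variance is at most $4w$ and the threshold is at least 2. If $I$ has two blocks, violations of (7) by sets inside one block also have negligible probability. In contrast,
$$\mathbb E\big[\cos(\pi\gamma)\mathbf 1\{|\gamma|>\tfrac12\}\big]=-e^{-(1+o(1))/(8w)}.\tag{10}$$

**One block.** If some $A\in\mathcal A$ cuts the block, shrinking runs produces a chain. Otherwise $\mathcal A=\{\emptyset,I\}$. For even $k$ this gives $D(\mathcal A)=-\mathbb E\gamma_+^3/6$, contrary to (8). For odd $k$, equations (9) and (10) contradict each other.

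**Two blocks $I_1,I_2$.** By the one-block case and Lemma 6, the restriction of $\mathcal A$ to each block is a single chain. An *edge* of a block is this chain combined with a fixed state, empty or full, on the other block, all contained in $\mathcal A$. Shrinking runs shows that each block has an edge.

Suppose first that the blocks lie on opposite sides, so $k$ is odd. If both have an edge with state empty, we are done. Otherwise $I\in\mathcal A$. The event $\xi(L),\xi(R)\in(\frac14,\frac13)$ then lies in $\mathcal E^c$. On it $C\ge\frac14$, and its probability is $e^{-(1+o(1))/(8w)}$. The event $C<0$ has negligible probability. This contradicts (9).

Now suppose the blocks lie on the same side. An edge of $I_1$ and an edge of $I_2$ with different states form a chain. If there is no such pair, all edges have the same state. No member of $\mathcal A$ can then cut both blocks, since shrinking would give edges with both states. Writing $J_i$ for the initial segments of $I_i$, we are left with
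$$\mathcal A_0=\{J_1\}\cup\{J_2\}\cup\{I\}\qquad\text{or}\qquad\mathcal A_1=\{J_1\cup I_2\}\cup\{I_1\cup J_2\}\cup\{\emptyset\}.$$

*Excluding these for even $k$.* Put $\gamma_i=\xi(I_i)$, $M_i=\sup\xi(J_i)$ and $M_*=\max(M_1,M_2)$. The reflection principle gives, for $y>0$,
$$\mathbb E[(y-\gamma_i)\mathbf 1\{M_i>y\}]=0,\qquad\Pr(M_i>y)=\Pr(|\gamma_i|>y).$$
Independence and inclusion–exclusion then give
$$\mathbb E[(y-\gamma)\mathbf 1\{M_*>y\}]=y\Pr(|\gamma_1|>y)\Pr(|\gamma_2|>y).$$
Let $u\le v$ be $|\gamma_1|,|\gamma_2|$ in increasing order. For $\mathcal A_0$ we have $M=\max(M_*,\gamma)$, so
$$D(\mathcal A_0)=\tfrac13\mathbb Eu^3-\mathbb E\Big[\mathbf 1\{\gamma>M_*\}\int_{M_*}^\gamma y(\gamma-y)\,dy\Big].$$
The event $\gamma>M_*$ forces both $\gamma_i$ to be positive, and then $M_*\ge v$. The subtracted term is therefore at most $\frac14\mathbb E[u^2v/2+u^3/6]$. Hence $D(\mathcal A_0)\ge\frac1{24}\mathbb E[7u^3-3u^2v]$.

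The polar angle of $(v,u)$ is uniform on $[0,\pi/4]$ and independent of the radius, and
$$\int_0^{\pi/4}(7\sin^3\theta-3\sin^2\theta\cos\theta)\,d\theta=\frac{28-19\sqrt2}{6}>0.$$
Thus $D(\mathcal A_0)>0$.

After reversing orientations, $\mathcal A_1$ consists of the complements of the sets in $\mathcal A_0$. Complementation replaces $M(\xi)$ by $\gamma+M(-\xi)$. The integral in (8) then becomes the original integral for $-\xi$, minus $\gamma^3/6$. So $D(\mathcal A_1)=D(\mathcal A_0)>0$, and both cases contradict (8).

*Excluding these for odd $k$.* Here $C=\cos(\pi\gamma)$. For $\mathcal A_0$, the event $\mathcal E^c$ differs negligibly from $\{|\gamma|>\frac12\}$, so (10) contradicts (9).

For $\mathcal A_1$, let $\mathcal V$ be the event that (7) fails on the chain $\{J_1\}\cup\{I_1\cup J_2\}$. The strong Markov property gives $\mathbb E[C\mathbf 1_{\mathcal V}]=0$. The event $\mathcal V\cap\mathcal E$ has negligible probability. By (9), $\mathbb E[C\mathbf 1_{\mathcal E^c\setminus\mathcal V}]$ is therefore negligible. Its integrand is nonnegative.

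Consider the following path of cumulative noise. On $I_1$ it rises linearly to $\frac14+\epsilon$ over a fraction $1-\epsilon$ of the block, and then falls linearly to $\frac14-\epsilon$. On $I_2$ it rises linearly by $\frac14$. This path stays below $\frac12$, but $\xi(J_1\cup I_2)$ reaches $\frac12+\epsilon$.

A small neighborhood of this path lies in $\mathcal E^c\setminus\mathcal V$, and $C$ is bounded below there by a positive constant. By Schilder's theorem, its probability is at least $\exp(-(\frac18+O(\epsilon)+o(1))/w)$. For small $\epsilon$ this is not negligible, a contradiction. ∎

***Proof of Proposition 2.*** A one-block model is $\mathcal S_k$ for some $k\le d-1$. Two-block submodels are free, so by Lemma 5 all blocks have the same $k$. If $k=0$, every two-block limit law is the point mass at zero, and all members of $\mathcal M$ are constant. We may thus assume $k\ge1$ and at least two blocks. Choose a long block.

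The sets $\mathcal G_a$ and $\mathcal A$ commute with restriction to submodels containing the long block. Lemmas 6 and 7 therefore give three facts.

- On each block, $\mathcal A$ restricts to a single chain.
- No member of $\mathcal A$ meets two blocks on opposite sides.
- On two blocks $i,j$ of the same side, $\mathcal A$ restricts to a single chain. Write $i\prec j$ if it fills $i$ first. A member that meets $j$ then contains $i$.

By shrinking runs, $\mathcal A$ contains the chain of each block $j$ combined with constant states on all other blocks. By the three facts, the full blocks are exactly those with $i\prec j$. If $i\prec j\prec l$, this family for $l$ contains block $j$ and hence block $i$, so $i\prec l$. Thus $\prec$ is a linear order on each side, and $\mathcal A$ contains the corresponding chains.

Concatenate the blocks accordingly. By Lemma 6, each submodel consisting of the long block and at most $k+2$ others equals $\mathcal S_k$ in the induced order. Having more than $k$ sign changes is witnessed by $k+2$ points, so $\mathcal M\subseteq\mathcal S_k$.

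Conversely, let $g$ have exactly $k$ sign changes, all in the interiors of blocks. Its restriction to those blocks and the long block extends to a member of $\mathcal M$. This member can have no further sign change, so it equals $g$. Such functions are dense in $\mathcal S_k$, so $\mathcal M=\mathcal S_k$. ∎

### B.5 PROOFS OF THE CLASSIFICATION THEOREMS

***Proof of Theorem 2.*** There are finitely many models with at most $d+2$ blocks and words of length at most $d$. For each one that is not free, its set of limit laws has positive diameter. Let $\delta_d$ be the minimum of these diameters and of the distances between $\Lambda_0,\dots,\Lambda_d$. By Lemma 5, $\delta_d>0$.

Let $\mathcal F=\{f_1,f_2,\dots\}$ satisfy the hypothesis. For any typical $V$, the model of Proposition 1 has all its submodels with at most $d+2$ blocks free. By Proposition 2, it is standard of some order $k$. The law $\Lambda_k$ lies in the closure of the laws of $\mathcal F$, so $k$ does not depend on $V$. Hence almost every finite sample has an ordering in which its trace is the set of all vectors with at most $k$ sign changes.

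If $k=0$, every $f_j$ is almost surely constant, and any uniformly distributed $\varphi$ will do. Assume $k\ge1$.

Fix an infinite sample for which this ordering property holds, and for which the strong law holds for each $(f_1,\dots,f_J)$. Order its first $N$ points, and write the values of $f_j$ on consecutive intervals of length $1/N$. This gives $g_{j,N}\in\mathcal S_k$. By compactness, along a diagonal subsequence, $g_{j,N}\to g_j\in\mathcal S_k$ in $L^1$ for every $j$. If $U$ is uniform on $[0,1]$ and $z\sim\mu$, then
$$(g_j(U))_{j\ge1}\ \overset{\text{law}}{=}\ (f_j(z))_{j\ge1}.\tag{11}$$

The trace of $\{g_j\}$ on a uniform sample is contained in that of $\mathcal S_k$. By (11), it almost surely has the same cardinality, so the two are equal. Two members of $\mathcal S_k$ that agree on a sample differ on at most $k+1$ intervals containing no sample point. Letting the sample grow shows that $\{g_j\}$ is dense in $\mathcal S_k$.

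In particular, every threshold is measurable, modulo null sets, with respect to the $g_j$. So $U=\psi((g_j(U))_j)$ almost surely for some Borel map $\psi$. Put $\varphi(z)=\psi((f_j(z))_j)$. By (11), $\varphi$ is uniformly distributed and $f_j=g_j\circ\varphi$ almost everywhere. ∎

***Proof of Theorem 1.*** Taking limits gives (ii)⇒(i), and Theorem 2 gives (i)⇒(iii).

Assume (iii), and let $P\in\mathcal P_\mu$. The distribution function $F_P$ of $\varphi$ under $P$ is an increasing homeomorphism of $[0,1]$. Composition with it preserves $\mathcal S_k$, and $F_P\circ\varphi$ is uniform under $P$. This proves (ii).

Lemmas 1 and 2 give (iv)⇒(ii). Finally, assume (iii) and the separation hypothesis. Then $\varphi$ is injective on a set of full measure. By the Borel isomorphism theorem, it can be changed on a null set to a Borel bijection $Z\to[0,1]$. Let $\Pi$ consist of the maps $\varphi^{-1}\circ h\circ\varphi$, where $h$ is an increasing homeomorphism with $h$ and $h^{-1}$ absolutely continuous. The choice $h=F_{P'}^{-1}\circ F_P$ sends $P$ to $P'$, and $\mathcal S_k\circ\varphi$ is closed under $\Pi$. ∎

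***Proof of Corollary 1.*** Sufficiency follows from Theorem 1(ii). For necessity, take environments concentrated on one task. The law of an average of $n$ i.i.d. bounded variables determines their common law through the Laplace transform, so Theorem 1(ii) holds. Given the tasks, changing one example changes $\bar\Delta_{m,n}$ by at most $2/(mn)$. McDiarmid's inequality gives the bound. ∎

***Proof of Theorem 3.*** By Lemmas 3 and 2, condition (ii) of Theorem 1 holds. The last assertion follows from Lemma 1. ∎

***Proof of Corollary 2.*** The functions $\pm(1-2h_l)(1-2h'_l)=\pm h(x)h'(x)$, with $h,h'\in\mathcal H$, form a VC sign class that is closed under $\Pi$ and depends only on $x$. By Lemma 1, its trace laws agree across the input marginals. Apply Theorem 3 on $X$ and fix $h'=h_0$. ∎

### B.6 PROOF OF THEOREM 4

**(a)** By Lemmas 1 and 3, the empirical Rademacher complexity of $m$ points is $\mu^m$-almost surely a constant $r_m$. In particular, $\mathfrak R_m(P)=r_m$ for all $P\ll\mu$.

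In an infinite sample from $\mu$, color the increasing $m$-tuples by their traces. There are at most $m!$ colors. Ramsey's theorem gives $2m$ points whose increasing $m$-tuples all have one trace $V$. By Lemma 3 at size $2m$, the first $2m$ sample points can almost surely be reordered to have this property too.

Pair consecutive points in this order, and let $u_1,\dots,u_p$ be the given functions. Evaluating $u_i$ on any choice of one point from each pair gives a vector in $V$. Choose the larger value when the Rademacher sign is positive and the smaller value otherwise. This gives
$$r_m\ge\frac1{2m}\sum_{j=1}^m|u_i(z_{2j})-u_i(z_{2j-1})|.$$
Let $D_j$ be the $\ell_1$ distance from $(u_i(z_j))_{i\le p}$ to the nearest of the other $2m-1$ such vectors. Averaging over $i$ gives $r_m\ge\frac1{4mp}\sum_{j\le2m}D_j$.

Let $\nu$ be the joint law of the $u_i$. Its Hardy–Littlewood maximal function is finite Lebesgue-almost everywhere. As $\nu$ is not singular, there are $C$ and a set $E$ with $\nu(E)>0$ such that every ball of radius $t$ centered in $E$ has mass at most $Ct^p$. For each of the original sample points, it follows that $D_j\ge(4Cm)^{-1/p}$ with probability at least $\nu(E)/2$. The sum of the $D_j$ does not depend on the ordering, so taking expectations proves (a).

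**(b)** The Peano curve $[0,1]\to[0,1]^p$ is measure-preserving, bijective modulo null sets, and Hölder of exponent $1/p$ (Milne, 1980). Let $\varphi$ be a Borel bijection that agrees almost everywhere with its inverse, and define $\Pi$ as in the proof of Theorem 1.

Take the class of functions $u\circ\varphi$, where $u:[0,1]\to[0,1]$ satisfies $\sum_j|u(t_{j+1})-u(t_j)|^p\le A_p$ for every increasing sequence $(t_j)$. It is closed under $\Pi$. For a suitable $A_p$, it contains all the required Lipschitz functions up to null sets.

To cover its trace, sort the sample by $\varphi$. Start a new run whenever the value moves by more than $\epsilon$ from the first value of the current run. Replace each run by its first value, rounded to a multiple of $\epsilon$. The error is at most $2\epsilon$. In units of $\epsilon$, the initial value and the increments form an integer vector of $\ell_1$ norm $O_p(\epsilon^{-p})$. Counting such vectors bounds the logarithm of the covering number by $O_p(\epsilon^{-p}\log(2+m\epsilon^p))$.

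Dudley's entropy bound, truncated at $m^{-1/p}$, now gives
$$\mathfrak R_m(P)=O_p\Big(m^{-1/p}+m^{-1/2}\int_{m^{-1/p}}^1\epsilon^{-p/2}\sqrt{\log(2+m\epsilon^p)}\,d\epsilon\Big)=O_p(m^{-1/p}),$$
where the last step uses $p>2$. ∎
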